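# Dimension-Free Reinforcement Learning in General MDPs through Integral Probability Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study discounted Markov decision processes (MDPs) on Polish spaces whose transition operator maps bounded functions into a multiple of the generator of an integral probability metric (IPM). Linear, kernel and low-rank MDPs are of this type. Existing guarantees pay for exploration through a dimension, an information gain, an eluder dimension or an assumed coverage coefficient. We prove that with finitely many actions none of these is needed: the class of such MDPs is learnable from trajectories if and only if the IPM can be estimated from samples. For a generator with fat-shattering dimension of order $\delta^{-q}$, the minimax sample complexity is $\varepsilon^{-(q+2)}$ up to logarithms. In particular, $\tilde O(\varepsilon^{-4})$ samples suffice for every bounded kernel, whatever its spectrum, with polynomial dependence on the horizon. We also give a policy gradient algorithm that runs in polynomial time for every bounded kernel, and extend the results to unbounded costs and Polish action spaces.

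## 1. Introduction

Gupta and Mahajan [1] treat transition kernels and policies as linear operators and derive a policy gradient method, OTPG, for MDPs on Polish spaces. Their majorization bound assumes that the transition operator maps value functions boundedly into the space generated by an IPM. They leave convergence and gradient dominance open. Their larger aim is to solve control problems with infinite-dimensional states from simulated trajectories. This paper determines when an assumption of their type makes that possible.

Some assumption is necessary. Monte Carlo planners work on arbitrary state spaces [2, 3, 4], but without structure the cost of planning is exponential in the horizon [2]. A common structural hypothesis is that the conditional expectation of every bounded function of the next state lies in a known class. It makes each Bellman backup a well-specified regression problem.

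Exploration has been treated as a second difficulty, requiring a second hypothesis. Guarantees depend on the dimension in linear and low-rank MDPs [5, 6], on the information gain in kernel MDPs [7, 8, 9], and on the eluder dimension for general classes [10, 11]. Other results assume that a single distribution covers all policies, whether it is given [12, 13, 14] or only known to exist [15, 16]. We show that when the regression class is learnable, the first hypothesis already implies coverage.

### 1.1 Motivating Applications

**Control of fields.** When the state is a velocity or temperature field, the features range over an infinite-dimensional set. Standard kernels on a Hilbert ball have information gain linear in the sample size, so bounds based on it are vacuous. Example 1 is a model of this kind.

**Neural critics.** Two-layer networks with bounded weights can be fitted at a dimension-free statistical rate, although their eluder dimension on a Hilbert ball is infinite. Our bounds use only the first property.

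### 1.2 Contributions

We first prove that all next-state distributions are dominated, up to mass $\delta$, by one measure whose total mass is controlled by the fat-shattering dimension of the generator (Theorem 4.1 and Corollary 4.2). Gradient dominance follows.

We then determine the sample complexity (Theorems 5.1 and 5.3). For a kernel MDP with $m$ actions, horizon $H$ and norm bound $\kappa$, it is $\tilde O(mH^9\kappa^4\varepsilon^{-4})$, and the exponent of $\varepsilon$ is optimal. For general generators we obtain a necessary and sufficient condition for learnability (Corollary 5.4).

Next, we show that a cost-free exploration stage followed by sample-based OTPG finds a near-optimal policy in polynomial time (Theorem 6.1). For kernels it uses only trajectories. For other IPMs it uses resets and an oracle that computes the IPM. Theorem 7.1 treats unbounded costs and general actions.

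The closest earlier results are those of Foster and Rakhlin [17], who show that regression suffices for contextual bandits, and Golowich, Moitra and Rohatgi [18], who learn sparse linear MDPs with sample complexity logarithmic in the dimension. To our knowledge, no polynomial guarantee was known for arbitrary bounded kernels without a coverage assumption. Unlike bounds based on information gain, ours depend on the number of actions. Remark 5.5 shows that they must.

### 1.3 Notation

We write $\langle v,\mu\rangle=\int v\,d\mu$, $|\mu|$ for total mass, and $\mu\vee\nu$, $\mu\wedge\nu$ for the maximum and minimum of two measures. The map $\operatorname{clip}$ is the projection onto $[0,1]$. The symbols $C,C_0,C_1$ denote absolute constants, and $\tilde O$ hides logarithms. Functions are measurable. Function classes are assumed regular enough for the suprema and selections below to be measurable.

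### 1.4 Organization

Section 2 collects background and Section 3 formulates the problem. Section 4 constructs the dominating measure. Sections 5 and 6 treat sample complexity and computation. Section 7 covers unbounded costs, and Section 8 concludes. Three longer proofs are in the appendices.

## 2. Technical Background

### 2.1 Integral Probability Metrics and Their Complexity

Let $\mathfrak F$ be a class of functions $\mathcal X\to[-1,1]$. It generates
$$\mathrm{IPM}_{\mathfrak F}(\mu,\nu)=\sup_{f\in\mathfrak F}|\langle f,\mu-\nu\rangle|,$$
which does not change when $\mathfrak F$ is replaced by its absolutely convex hull.

Points $x_1,\dots,x_d$ are *$\delta$-shattered* if there are levels $l_i$ such that, for every $\sigma\in\{\pm1\}^d$, some $f\in\mathfrak F$ satisfies $\sigma_i(f(x_i)-l_i)\ge\delta$ for all $i$. The supremum of such $d$ is the fat-shattering dimension $\mathrm{fat}(\delta)$. The Rademacher complexity of a class $\mathcal G$ is
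$$R_n(\mathcal G)=\sup_{x_1,\dots,x_n}\mathbb E\sup_{g\in\mathcal G}\frac1n\sum_i\sigma_ig(x_i),$$
where the $\sigma_i$ are independent uniform signs. We use three known facts.

**(F1)** [19] On any $n$ points, $\mathfrak F$ has a $\delta$-net in the supremum norm of log-cardinality at most $C_0(1+\mathrm{fat}(\delta/C_0))\log^2(2n/\delta)$.

**(F2)** [20, Ch. 26] Rademacher complexity has the following properties.

- For independent $Z_i$ and either choice of sign, $\mathbb E\sup_g\pm\frac1n\sum_i(g(Z_i)-\mathbb Eg(Z_i))\le2R_n(\mathcal G)$.
- Composition with an $L$-Lipschitz map multiplies $R_n$ by at most $L$.
- $R_n$ is subadditive under sums of classes. It is therefore subadditive under maxima, since $2\max(g,h)=g+h+|g-h|$.
- If $\mathcal G$ is bounded by 1 and has a $\delta$-net of size $e^E$ on any $n$ points, then $R_n(\mathcal G)\le\delta+\sqrt{2E/n}$.

An *IPM oracle* takes points $x_i$ and real weights $\omega_i$ and returns a maximizer of $\sum_i\omega_if(x_i)$ over $\mathfrak F$. The returned function can be evaluated at unit cost.

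**(F3)** [21] If $\mathfrak F$ is convex and $a_i\ge0$, the Frank–Wolfe method minimizes $\sum_i(a_if(x_i)^2+b_if(x_i))$ over $\mathfrak F$ to within $\zeta$ using $O(1+\sum_ia_i/\zeta)$ oracle calls.

In the *kernel case*, $\mathfrak F$ is the unit ball of a separable reproducing kernel Hilbert space $\mathcal H$ with $\mathfrak K(x,x)\le1$, and the IPM is the maximum mean discrepancy (MMD). Then $R_n(\mathfrak F)\le n^{-1/2}$ and $\mathrm{fat}(\delta)\le\delta^{-2}$. The oracle simply normalizes $\sum_i\omega_i\mathfrak K(x_i,\cdot)$.

### 2.2 Excess Mass

For finite measures on a space $\mathcal S$, define
$$\operatorname{ex}(\mu\mid\nu)=\sup_B\,[\mu(B)-\nu(B)]=|(\mu-\nu)_+|.$$
For a finite set $\mathcal A$, let $\bar\nu$ be the product of $\nu$ with counting measure on $\mathcal A$.

**Lemma 2.1.** *Let $\xi$ be a measure on $\mathcal S\times\mathcal A$ with $|\xi|\le1$ and first marginal $\mu$. If $|g|\le1$, then*
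$$\langle|g|,\xi\rangle\le\operatorname{ex}(\mu\mid\nu)+\langle g^2,\bar\nu\rangle^{1/2}.$$

*Proof.* Integrate $\max_a|g(\cdot,a)|$ against $\mu=(\mu-\nu)_++\mu\wedge\nu$, and apply the Cauchy–Schwarz inequality to the second term. ∎

## 3. Problem Formulation

Consider an MDP $(\mathcal S,\mathcal A,P,c,\rho,\gamma)$ with Polish state space, initial distribution $\rho$ and discount factor $\gamma\in(0,1)$. Put $H=1/(1-\gamma)$. Until Section 7 we assume that $|\mathcal A|=m$ and $0\le c\le1$. Pairs in $\mathcal K=\mathcal S\times\mathcal A$ are written $z=(s,a)$, and $Pv(z)=\int v\,dP(\cdot\mid z)$.

A policy $\pi$ has value function $v_\pi$ and cost $J_\pi=\langle v_\pi,\rho\rangle$. For stationary $\pi$, let $q_\pi=c+\gamma Pv_\pi$ and $\pi q=\sum_a\pi(a\mid\cdot)q(\cdot,a)$. Let $\pi^*$ be a stationary optimal policy, with cost $J^*$.

The occupancy measure of a policy is $\xi_\pi=(1-\gamma)\sum_t\gamma^t\,\mathrm{Law}(s_t,a_t)$. Its state marginal satisfies
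$$\mu_\pi=(1-\gamma)\rho+\gamma\,\xi_\pi P,\qquad\text{where }\xi P=\int P(\cdot\mid z)\,\xi(dz).\tag{3.1}$$
For stationary $\pi$, the policy difference lemma [12, 1] reads
$$J_\pi-J^*=H\langle\pi q_\pi-\pi^*q_\pi,\mu_{\pi^*}\rangle.\tag{3.2}$$

A known map $x:\mathcal K\to\mathcal X$, possibly the identity, describes each pair. We abbreviate $f(x(z))$ to $f(z)$.

**Assumption 1.** There is $\kappa\ge1$ such that, for every $v:\mathcal S\to[-1,1]$, we have $Pv=\kappa f$ for some $f\in\mathfrak F$.

This is Assumption 7 of [1] with no structural restriction on $v$. It is also the closure hypothesis used in [5, 11]. Taking $v=\pm1$ shows that $\mathrm{fat}(1/\kappa)\ge1$.

The learner knows everything except $P$ and $\rho$. It may start a trajectory from $\rho$, choose actions, and stop at any time. Each observed state counts as one *sample*. The learner *solves the MDP to accuracy $\varepsilon\in(0,1]$* if it returns a stationary policy $\pi$ with $J_\pi\le J^*+\varepsilon$ with probability at least $9/10$. Sample counts and running times are in expectation.

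**Example 1 (nonlinear dynamics with Gaussian noise).** Let $\mathcal S$ be a separable Banach space and
$$s_{t+1}=\Theta\,x(s_t,a_t)+\omega_t.$$
Here $x$ takes values in the unit ball of $\ell^2$, and the $\omega_t$ are i.i.d. centered Gaussian. The unknown operator $\Theta$ maps $\ell^2$ into the Cameron–Martin space and has norm at most $b$. This is an infinite-dimensional version of the model in [22].

By the Cameron–Martin formula, $Pv(z)=\mathbb E[v(\omega)L_{x(z)}]$, where the densities satisfy $\mathbb E[L_xL_{x'}]=e^{\langle\Theta x,\Theta x'\rangle}$. So $Pv$ has norm at most $\|v\|_\infty$ for this kernel. The difference $e^{b^2\langle x,x'\rangle}-e^{\langle\Theta x,\Theta x'\rangle}$ is positive semidefinite. Hence Assumption 1 holds with
$$\mathfrak K(x,x')=e^{b^2(\langle x,x'\rangle-1)},\qquad\kappa=e^{b^2/2}.$$
On orthonormal points the Gram matrix dominates $(1-e^{-b^2})I$, so the information gain is linear in the sample size.

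**Key questions.** For which generators is learning possible under Assumption 1, and at what rate? Can a policy gradient method achieve it in polynomial time?

## 4. Existence of a Dominating Measure

Call probability measures $\lambda_1,\dots,\lambda_N$ a *$p$-novel sequence* if
$$\operatorname{ex}(\lambda_i\mid\lambda_1\vee\dots\vee\lambda_{i-1})\ge p\quad\text{for all }i,$$
where the empty maximum is zero. For $p\in(0,1]$, define
$$\ell(p)=\frac{16}{p}\,\mathrm{fat}\Big(\frac p{4\kappa}\Big)\log\frac2p.$$

**Theorem 4.1.** *Under Assumption 1, a $p$-novel sequence of the form $\lambda_i=\xi_iP$ satisfies*
$$N\le\ell(p)\qquad\text{and}\qquad|\lambda_1\vee\dots\vee\lambda_N|\le p\,\ell(p).$$
*A $p$-novel sequence of state occupancy measures also has length at most $\ell(p)$.*

*Proof.* Let $G=|\bigvee_i\lambda_i|$. The excesses sum to $G$, so $G\ge pN$. Partition $\mathcal S$ into sets $B_i$ on which $\lambda_i$ has the largest density. Then $G=\sum_i\lambda_i(B_i)$. Since $\lambda_i$ is a mixture, there is a pair $z_i$ with
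$$p_i:=P(B_i\mid z_i)\ge\lambda_i(B_i).$$

Fix $t\in[p/2,1]$, and let $k(t)$ be the number of indices with $p_i\ge t$. Select each of these indices independently with probability $t/4$. The sum of $P(B_j\mid z_i)$ over selected $j\ne i$ has mean at most $t/4$, and it is independent of whether $i$ is selected. Discard $i$ if this sum exceeds $t/2$, which has probability at most $1/2$. For some outcome, the remaining set $I$ has at least $tk(t)/8$ elements.

For $\sigma\in\{\pm1\}^I$, put $v_\sigma=\sum_{j\in I}\sigma_j1_{B_j}$. Then $|v_\sigma|\le1$, and $\sigma_iPv_\sigma(z_i)\ge t/2$ for all $i\in I$. By Assumption 1, the points $x(z_i)$, $i\in I$, are $t/(2\kappa)$-shattered. Therefore $k(t)\le8\,\mathrm{fat}(p/4\kappa)/t$, and
$$G\le\sum_ip_i\le\frac{pN}2+\int_{p/2}^1k(t)\,dt\le\frac G2+8\,\mathrm{fat}\Big(\frac p{4\kappa}\Big)\log\frac2p.$$
This proves both bounds. Finally, if $(\mu_{\pi_i})$ is $p$-novel, then so is $(\xi_{\pi_i}P)$ by (3.1). ∎

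The selection step is a finite form of Rosenthal's lemma [23]. The next result is a quantitative relative of the control measure theorem of Bartle, Dunford and Schwartz [24]. Recall from [1] that the derivative of $v_\pi$ toward $\pi'$ is $\mathfrak D_{\pi'}v_\pi=\sum_t(\gamma\pi P)^t(\pi'q_\pi-v_\pi)$.

**Corollary 4.2 (coverage and gradient dominance).** *Let Assumption 1 hold, let $\delta\in(0,1]$, and suppose $\ell(\delta)<\infty$. There is a measure $\mu$ with $|\mu|\le16\,\mathrm{fat}(\delta/4\kappa)\log(2/\delta)$ such that $\operatorname{ex}(P(\cdot\mid z)\mid\mu)\le\delta$ for all $z$. Moreover, every stationary $\pi$ satisfies*
$$J_\pi-J^*\le H\max_{\pi'}\langle-\mathfrak D_{\pi'}v_\pi,\rho+\mu\rangle+H^2\delta.$$

*Proof.* Take a $\delta$-novel sequence of laws $P(\cdot\mid z_i)$ that cannot be extended, and let $\mu$ be its maximum. This gives the first claim, and (3.1) then gives $\operatorname{ex}(\mu_{\pi^*}\mid\rho+\mu)\le\delta$.

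Put $g=v_\pi-\min_aq_\pi(\cdot,a)\in[0,H]$. By (3.2),
$$J_\pi-J^*\le H\langle g,\mu_{\pi^*}\rangle\le H\langle g,\rho+\mu\rangle+H^2\delta.$$
For a greedy $\pi'$ we have $g\le-\mathfrak D_{\pi'}v_\pi$. ∎

Thus an approximate form of the coverability assumed in [15, 16] holds automatically. The measure $\mu$ depends on the unknown kernel $P$, so the learner must still explore.

## 5. Sample Complexity

### 5.1 Upper Bound

**Theorem 5.1.** *Let Assumption 1 hold. Put $\varepsilon_0=\varepsilon/(5H^2)$ and*
$$\mathfrak d=\sup\Big\{\mathrm{fat}(a)\,\mathrm{fat}(b):\ a,b\in(0,1],\ ab\ge\frac{\varepsilon_0}{C\kappa^2\log(1/\varepsilon_0)}\Big\}.$$
*If $\mathfrak d<\infty$, the MDP can be solved to accuracy $\varepsilon$ with at most*
$$C\,\frac{mH^5\,\mathfrak d}{\varepsilon^2}\,\log^8\frac{m\kappa\mathfrak d}{\varepsilon_0}$$
*samples. The class $\mathfrak F$ need not be convex.*

If $\mathrm{fat}(\delta)=O(\delta^{-q})$, the bound is $\tilde O(mH^{5+2q}\kappa^{2q}\varepsilon^{-(q+2)})$. If $\mathrm{fat}\le d$ at all scales, it is $\tilde O(mH^5d^2\varepsilon^{-2})$. Neither bound involves an eluder dimension.

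The algorithm uses optimism over a confidence set, as in [25, 15]. To obtain the sharp exponent, it tests Bellman errors of each magnitude separately. For $f\in\mathfrak F$, define
$$g_f=\operatorname{clip}(\kappa f),\qquad u_f=\min_a\,[(1-\gamma)c+\gamma g_f](\cdot,a),\qquad\Delta_f=g_f-Pu_f,$$
and let $\pi_f$ attain the minimum. Iterating $u_f=\pi_f[(1-\gamma)c+\gamma\Delta_f+\gamma Pu_f]$ gives
$$J_{\pi_f}/H=\langle u_f,\rho\rangle-\gamma H\langle\Delta_f,\xi_{\pi_f}\rangle.\tag{5.1}$$
Choose $f^*$ with $\kappa f^*=Pv_{\pi^*}/H$. Then $u_{f^*}=v_{\pi^*}/H$ and $\Delta_{f^*}=0$. By Assumption 1, the class $\mathcal G=\{g_f\}$ contains every $Pu_f$.

**The test at scale $y$.** Fix $y\in(0,1]$ and an integer $T$. Let $E\ge1$ be such that $\mathcal G$ has a $y/40$-net of size at most $e^E$ on any $2mT$ pairs, and put $b_y=7200E/y^2$.

Given transitions $(z_i,s_i')$, $i\le n\le T$, choose such a net on $z_1,\dots,z_n$ without looking at the $s_i'$. A *test set* is a set
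$$I=\{i:g(z_i)-g'(z_i)>y/2\}$$
with $g,g'$ in the net and $|I|\ge b_y$. A function $f$ *passes* if
$$\Big|\frac1{|I|}\sum_{i\in I}\big(g_f(z_i)-u_f(s_i')\big)\Big|\le\frac y{10}\quad\text{for every test set }I.$$

**Lemma 5.2.** *Let the transitions be i.i.d. with $z_i\sim\xi$. With probability at least $1-4e^{-2E}$, the function $f^*$ passes and every $f$ that passes satisfies*
$$n\,\xi(|\Delta_f|>y)\le16\,b_y.$$

*Proof.* See Appendix A. ∎

**The algorithm.** Let $J=\lceil\log_2(1/\varepsilon_0)\rceil$, and use the scales $y=2^{-1},\dots,2^{-J}$. Let $T$ be a power of two, and let $\hat\rho$ be the empirical law of $T$ initial states. For $t=1,\dots,T$:

1. Among the functions that pass all tests so far, choose $f_t$ minimizing $\langle u_f,\hat\rho\rangle$ to within $\varepsilon_0$. Choose arbitrarily if there are none. Write $\mu_t=\mu_{\pi_{f_t}}$.
2. For each dyadic block of rounds that ends at $t$, draw as many fresh transitions as the block has rounds. Each uses a uniform round $j$ of the block, a state from $\mu_j$ and a uniform action. Add the tests at all scales for this sample.

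Return $\pi_{f_t}$ for a uniformly random $t$. Resampling on blocks makes the data of each test i.i.d., so no sequential complexity measure is needed.

*Proof of Theorem 5.1.* By (F1), at scale $y$ we may take
$$E=C_1\,\mathrm{fat}\Big(\frac y{C_1\kappa}\Big)\log^2\frac{mT\kappa}{\varepsilon_0}\ \ge\ \log(20TJ).$$
We will choose $T\ge\max_yb_y$. There are fewer than $2T$ blocks. With probability at least $19/20$, Lemma 5.2 therefore holds for all blocks and scales, and (A.1) in Appendix A gives $\sup_f|\langle u_f,\hat\rho-\rho\rangle|\le\varepsilon_0$. We work on this event.

*Step 1: errors are rare under past policies.* Let $B_{t,y}=\{s:\max_a|\Delta_{f_t}(s,a)|>y\}$. The rounds before $t$ split into at most $1+\log_2T$ dyadic blocks. Lemma 5.2 gives
$$\sum_{j<t}\mu_j(B_{t,y})\le\beta_y:=16\,m\,b_y(1+\log_2T).\tag{5.2}$$

*Step 2: few rounds are bad.* Put $p_y=\varepsilon_0/(Jy)$, and call $t$ *bad at scale $y$* if $\mu_t(B_{t,y})>p_y$. This requires $p_y<1$.

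We use the pigeonhole argument of [10]. Place the bad rounds, in order, into $\lceil2\beta_y/p_y\rceil$ lists. When $t$ arrives, (5.2) shows that some list has $\sum_j\mu_j(B_{t,y})\le p_y/2$. Append $t$ to that list. The occupancy measures in each list then form a $p_y/2$-novel sequence.

Let $\Lambda=\log(m\kappa\mathfrak d/\varepsilon_0)$. By Theorem 4.1 and the identity $yp_y=\varepsilon_0/J$, the number of rounds that are bad at some scale is at most
$$\sum_{y:\,p_y<1}\frac{3\beta_y}{p_y}\,\ell\Big(\frac{p_y}2\Big)=O\Big(\frac{m\mathfrak d}{\varepsilon_0^2}\,\Lambda^4\log^3\frac{mT\kappa}{\varepsilon_0}\Big).$$
Take $T$ of order $m\mathfrak d\varepsilon_0^{-2}\Lambda^7$, with a large enough absolute constant. Then this count is at most $T/20$, and $T\ge\max_yb_y$.

*Step 3: the other rounds are near-optimal.* Every $h\in[0,1]$ satisfies $h\le\varepsilon_0+\sum_yy\,1\{h>y\}$. If $t$ is not bad at any scale, it follows that $\langle\max_a|\Delta_{f_t}|,\mu_t\rangle\le2\varepsilon_0$. Since $f^*$ passes all tests, $\langle u_{f_t},\rho\rangle\le J^*/H+3\varepsilon_0$. By (5.1),
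$$J_{\pi_{f_t}}-J^*\le3H\varepsilon_0+2H^2\varepsilon_0\le\varepsilon.$$

The total failure probability is at most $1/10$. The algorithm draws $T(1+\log_2T)$ transitions. Each comes from a trajectory of geometric length and costs $H+1$ samples on average. ∎

### 5.2 Lower Bound and Characterization

Suppose that $\mathfrak F$ is absolutely convex and that $d$ points are $\delta$-shattered by functions $f_\sigma$. Then
$$\text{every vector in }[-\delta,\delta]^d\text{ is the restriction of some }f\in\mathfrak F\text{ to these points.}\tag{5.3}$$
Indeed, $h_\sigma=(f_\sigma-f_{-\sigma})/2$ satisfies $\sigma_ih_\sigma(x_i)\ge\delta$. The convex hull of these vectors thus has support function at least $\delta\|\cdot\|_1$.

**Theorem 5.3.** *Let $\mathfrak F$ be absolutely convex and contain the constant $1/2$. Let $m\ge2$, $\kappa\ge3$ and $\varepsilon\le\gamma/20$. A learner that solves every MDP satisfying Assumption 1 to accuracy $\varepsilon$ needs, in the worst case, at least*
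$$\frac{\gamma^2}{500\,\varepsilon^2}\Big\lfloor\frac{\mathrm{fat}(10\varepsilon/\gamma)}2\Big\rfloor$$
*samples, even if it may query arbitrary pairs.*

*Proof.* We embed a contextual bandit and use Assouad's method. Put $\delta=10\varepsilon/\gamma$, and take $2k$ points $x_{i,a}$, with $i\le k$ and $a=\pm1$, that are $\delta$-shattered. Any further actions duplicate these two.

The states are $(i,b)$ with $b\in\{0,1\}$. The cost is $b$, and $x((i,b),a)=x_{i,a}$. Initially $i$ is uniform and $b=0$. Fix $\sigma\in\{\pm1\}^k$. After action $a$ at $(i,b)$, the next index is uniform, and the next bit is independently 1 with probability $(1+a\sigma_i\delta)/2$.

For $|v|\le1$, the function $Pv$ is a constant in $[-1,1]$ plus a function of $(i,a)$ bounded by $\delta$. By (5.3), Assumption 1 holds.

Let $e$ be the average over $i$ of the probability that the output policy plays the worse action at $(i,0)$. Then $J_\pi-J^*\ge\gamma\delta e$, so a successful learner has $\mathbb Ee\le1/5$.

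Suppose the learner uses at most $n$ samples in expectation. A transition from index $i$ contributes at most $3\delta^2$ to the Kullback–Leibler divergence between $\sigma$ and the vector with $\sigma_i$ flipped. Other transitions contribute nothing. Averaging over $i$ and $\sigma$, Pinsker's and Jensen's inequalities give
$$\mathbb Ee\ge\tfrac12\Big(1-\sqrt{3\delta^2n/(2k)}\Big).$$
Hence $n\ge k/(5\delta^2)$. ∎

**Corollary 5.4.** *For $\mathfrak F$ as in Theorem 5.3, the following are equivalent.*

1. *For all $m,\gamma,\kappa,\varepsilon$, the MDPs satisfying Assumption 1 can be solved with a uniformly bounded number of samples.*
2. *$\mathrm{fat}(\delta)<\infty$ for every $\delta>0$.*
3. *Empirical measures converge uniformly in the IPM, that is, $\sup_\mu\mathbb E\,\mathrm{IPM}_{\mathfrak F}(\hat\mu_n,\mu)\to0$.*

*If $\mathrm{fat}(\delta)\asymp\delta^{-q}$, then for fixed $m\ge2$, $\gamma$ and $\kappa\ge3$, the minimax sample complexity is $\varepsilon^{-(q+2)}$ up to logarithmic factors.*

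*Proof.* Theorems 5.1 and 5.3 give the equivalence of 1 and 2, and the rate. The equivalence of 2 and 3 is due to [19]. Directly, (F1) and (F2) show that 2 implies 3. Conversely, if $\mu$ is uniform on $2n$ points that are $\delta$-shattered, then (5.3) gives $\mathrm{IPM}_{\mathfrak F}(\hat\mu_n,\mu)\ge\delta$. ∎

The kernel $(1+\langle x,x'\rangle)/2$ on the unit ball of $\ell^2$ has $q=2$. So the rate $\varepsilon^{-4}$ cannot be improved over the class of bounded kernels.

**Remark 5.5.** Two features of the setting are necessary. Both examples below use the kernel $(1+1\{x=x'\})/2$ and two absorbing states, of costs 0 and 1, each described by a single point of $\mathcal X$.

First, suppose that one unknown action among $m$ leads from the initial state to the free state, and the others lead to the costly state. Assumption 1 holds with $\kappa=5$, but $\Omega(m)$ samples are needed.

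Second, take a binary tree of depth $H$ with unit costs, in which only one unknown leaf leads to the free state. Every $Pv_\pi/H$ has norm $O(\sqrt H)$, but $2^{\Omega(H)}$ samples are needed. So Assumption 1 cannot be imposed on value functions alone.

## 6. Policy Gradient Algorithms

The algorithm of Section 5 searches over a confidence set and is not computationally efficient. We now give one that is, at the price of larger exponents. A simulator *has resets* if it can restart from any state visited earlier.

**Theorem 6.1.** *Under Assumption 1, the MDP can be solved to accuracy $\varepsilon$ with a number of samples and operations polynomial in $(m,H,\kappa,1/\varepsilon)$ in each of the following cases.*

*(a) The kernel case, using only trajectories and kernel evaluations. The polynomial does not depend on the kernel or on $\mathcal S$.*

*(b) $\mathfrak F$ is absolutely convex, $\mathrm{fat}(\delta)$ is polynomially bounded in $1/\delta$, and resets and an IPM oracle are available.*

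The algorithm first builds a restart distribution in the sense of [12], and then runs OTPG from it. Its parameters are
$$\delta=\frac\varepsilon{100H^2},\qquad\theta=\frac\delta{2H\kappa},\qquad\tau=\frac{\theta^2}{32m},\qquad K=\frac4{\tau^2},\qquad T=\Big\lceil H\log\frac1\tau\Big\rceil,$$
$$N=\lceil40\,\ell(\tau/H)\rceil,\qquad M=2m^2N,\qquad\eta=\frac{\tau^2}{H^2KT},\qquad\alpha=\frac\eta{300\,m\kappa^2M}.$$
An upper bound on $\ell$ may replace $\ell$. Choose $n\ge1/\alpha$ with $R_n(\mathfrak F)\le\alpha$. By (F1) and (F2), all these quantities and their reciprocals are polynomially bounded.

### 6.1 The Critic

To *fit* targets in $[0,1]$ at pairs $z_1,\dots,z_n$, minimize the mean squared error of $\kappa f$ over $f\in\mathfrak F$ to within $\kappa^2\alpha$, and return $g_f=\operatorname{clip}(\kappa f)$. By (F3), this takes $O(1/\alpha)$ oracle calls.

**Lemma 6.2.** *Let $(z_i,Y_i)$ be i.i.d. with $z_i\sim\bar\nu/|\bar\nu|$ and $|\bar\nu|\le M$. Let $\mathcal U$ be a class of $[0,1]$-valued functions with $R_n(\mathcal U)\le m\kappa\alpha$. Suppose that $g^u(z)=\mathbb E[u(Y)\mid z]$ lies in $\kappa\mathfrak F$ for each $u\in\mathcal U$. If $\hat g^u$ is the fit to the targets $u(Y_i)$, then*
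$$\mathbb E\sup_{u\in\mathcal U}\langle(\hat g^u-g^u)^2,\bar\nu\rangle\le\eta/8.$$

*Proof.* We have $|\kappa f-u|\le2\kappa$. By (F2), the losses $(\kappa f-u)^2$ have Rademacher complexity at most $4\kappa(\kappa\alpha+m\kappa\alpha)\le8m\kappa^2\alpha$.

The mean squared distance from $\kappa f$ to $g^u$ equals the excess risk of $\kappa f$. For the fitted function, this is at most $\kappa^2\alpha$ plus the two one-sided uniform deviations of the losses. That bound does not depend on $u$ and has expectation at most $33m\kappa^2\alpha$. Clipping cannot increase the distance. Multiplying by $|\bar\nu|\le M$ proves the claim. ∎

### 6.2 Constructing the Restart Distribution

The exploration stage has $N$ rounds, and round $j$ produces a probability measure $\mu_j$ from which we can sample. At the start of round $j$, set
$$D_j=\rho+\sum_{i<j}\mu_i,\qquad\nu_j=D_j+\bar D_jP.$$
We drop the subscript within a round. The second term of $\nu$ is sampled by taking one further uniform action, and $|\bar\nu|\le M$.

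Each round draws $n$ pairs $z_i$ from $\bar D/|\bar D|$ and sets
$$\|f\|_n^2=\frac{|\bar D|}n\sum_if(z_i)^2.$$
Independently, it draws $n$ *candidate* pairs from $\bar\nu/|\bar\nu|$, each with a successor state. It then proceeds as follows.

**Case (a).** Let $\phi(z)=\mathfrak K(x(z),\cdot)$. Define positive operators $\Sigma$ and $W$ on $\mathcal H$ by $\langle f,\Sigma f\rangle_{\mathcal H}=\|f\|_n^2$ and $W=(I+2\Sigma/\tau^2)^{-1}$. For each candidate $z$, compute $r_z=W\phi(z)$, which requires solving an $n\times n$ linear system.

Run fitted value iteration with reward $|r_z|$. Start from $V_T=0$. For $t=T-1,\dots,0$, let $g_t$ be the fit to $V_{t+1}$ on the candidate transitions, and put
$$V_t=\max_a\,[(1-\gamma)|r_z|+\gamma g_t](\cdot,a).$$
Select the candidate whose $V_0$ has the largest average over $n$ fresh initial states. Let $\mu_j$ be the state occupancy measure of its greedy policy, which acts arbitrarily from time $T$ on.

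**Case (b).** Choose $n'$ with $R_{n'}(\mathfrak F)\le\alpha/n$. For each candidate $z$, use resets to draw $n'$ successor states, each paired with a uniform action. Let $\hat{\mathbb E}_z$ be the average over these pairs. Maximize
$$\hat{\mathbb E}_zg-\|g\|_n^2/\tau$$
over candidates $z$ and $g\in\mathfrak F$ to within $\tau$, using (F3). For the selected candidate $\hat z$, let $\mu_j=P(\cdot\mid\hat z)$.

The idea of planning toward unexplored regions comes from [26, 8], and case (b) resembles the core sets of [16]. The reward in case (a) is a posterior covariance with a single sampled point. The usual bonus, the posterior variance, need not decrease when the spectrum does not decay.

**Lemma 6.3.** *Suppose that $\operatorname{ex}(\mu_{\pi^*}\mid K\nu)>\delta$. Then there are $f\in\mathfrak F$, nonnegative on $\mathcal K$, and a set $B\subset\mathcal S$ with the following property. Let $t_B$ be the hitting time of $B$ under $\pi^*$, and let*
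$$\tilde\xi=(1-\gamma)\sum_t\gamma^t\,\mathbb P\{(s_t,a_t)\in\cdot\,,\ t<t_B\}.$$
*Then the state marginal of $\tilde\xi$ is at most $K\nu$, and*
$$\langle f^2,\bar D\rangle\le\langle f,\bar D\rangle\le1/K,\qquad\langle f,\tilde\xi\rangle\ge\theta.$$

*Proof.* Let $B$ be the positive set in a Hahn decomposition of $\mu_{\pi^*}-K\nu$. Then $\mu_{\pi^*}(B)>\delta$ and $\nu(B)\le1/K$. Outside $B$ we have $\mu_{\pi^*}\le K\nu$, which gives the bound on the marginal.

Write $P1_B=\kappa f$. Then $0\le f\le1$ on $\mathcal K$, and $\langle f,\bar D\rangle\le(\bar DP)(B)\le1/K$. Finally,
$$\delta<\mu_{\pi^*}(B)\le\mathbb E\gamma^{t_B}=\rho(B)+\gamma H\kappa\langle f,\tilde\xi\rangle,$$
and $\rho(B)\le1/K\le\delta/2$. ∎

Stopped occupancy measures are used for a similar purpose in [6, 18].

**Lemma 6.4.** *If $\operatorname{ex}(\mu_{\pi^*}\mid K\nu_j)>\delta$, then with conditional probability at least $1/2$, round $j$ produces $\mu_j$ with $\operatorname{ex}(\mu_j\mid D_j)\ge\tau/H$.*

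*Proof.* See Appendix B. ∎

### 6.3 Sample-Based OTPG

Let $\nu=\nu_N$, $L=\lceil2m/\delta^2\rceil$ and $\beta=H\sqrt{Lm/8}$. Start from the uniform policy $\pi_0$.

At iteration $k$, draw $n$ pairs from $\bar\nu/|\bar\nu|$. From the successor of each pair, run $\pi_k$ for a random number of steps $t$, where $\mathbb P\{t=i\}=(1-\gamma)\gamma^i$. Record the cost incurred at step $t$. This target has conditional mean $Pv_{\pi_k}/H$. Let $g_k$ be the fit, put $\hat q_k=c+\gamma Hg_k$, and update
$$\pi_{k+1}(s)=\arg\min_{p\in\mathcal P(\mathcal A)}\ \hat q_k(s,\cdot)^{\top}p+\beta\,\|p-\pi_k(s)\|_2^2.$$
This is the OTPG update of [1] for the MMD of the identity kernel on $\mathcal A$. The policies are evaluated at a state from the stored fits. The output is $\pi_k$ for a uniformly random $k<L$.

*Proof of Theorem 6.1.* Let $F_j$ be the event $\operatorname{ex}(\mu_{\pi^*}\mid K\nu_j)>\delta$. These events decrease in $j$. The measures $\mu_j$ with $\operatorname{ex}(\mu_j\mid D_j)\ge\tau/H$ form a $\tau/H$-novel sequence. By Lemma 6.4 and Theorem 4.1,
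$$\tfrac12N\,\mathbb P(F_N)\le\ell(\tau/H).$$
Thus $\mathbb P(F_N)\le1/20$. We condition on an outcome of exploration outside $F_N$.

The update projects $\pi_k(s)-\hat q_k(s,\cdot)/(2\beta)$ onto the simplex. As in [27], at each state,
$$\hat q_k^{\top}(\pi_k-\pi^*)\le\beta\|\pi_k-\pi^*\|_2^2-\beta\|\pi_{k+1}-\pi^*\|_2^2+\frac{mH^2}{4\beta}.$$
The average of the left side over $k<L$ is therefore at most $H\sqrt{2m/L}\le H\delta$.

Let $e_k=g_k-Pv_{\pi_k}/H$, so that $|\hat q_k-q_{\pi_k}|\le H|e_k|$. Apply Lemma 6.2 with a single target function, and then Lemma 2.1 with $K\nu$. For $\pi=\pi_k$ and for $\pi=\pi^*$, this gives
$$\mathbb E\langle\pi|e_k|,\mu_{\pi^*}\rangle\le\delta+\sqrt{K\eta}\le2\delta.$$
By (3.2), the expected gap of the output is at most $H(H\delta+4H\delta)=\varepsilon/20$. The gap is nonnegative, so it exceeds $\varepsilon$ with probability at most $1/20$. Every step uses polynomially many samples and operations. ∎

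## 7. Unbounded Costs and General Action Spaces

Now let $\mathcal A$ be Polish, with a Borel set $\mathcal K$ of feasible pairs. The learner is given a weight function $w\ge1$ on $\mathcal S$, a stable policy $\pi_{\rm s}$, and a proposal policy $\pi_{\rm p}$ from which it can sample.

**Assumption 2.** For some $M_0\ge1$,
$$0\le c\le w,\qquad Pw^2\le M_0^2w^2,\qquad v_{\pi_{\rm s}}\le M_0w.$$
Moreover, for every $v:\mathcal S\to[-1,1]$, we have $Pv=\kappa wf$ for some $f\in\mathfrak F$.

A spectrally stable policy in the sense of [1] satisfies the third inequality for some $M_0$. Other policies may have infinite cost. In view of Remark 5.5, the actions of a competing policy must be restricted. Let $\Pi_m$ be the set of stationary policies with
$$\pi(\cdot\mid s)\le m\,\pi_{\rm p}(\cdot\mid s)\ \text{ for all }s,\qquad\sum_t\gamma^t\,\mathbb E_\pi w(s_t)^2\le M_0^2.$$

**Theorem 7.1.** *Let Assumption 2 hold, and let $\mathrm{fat}(\delta)$ be polynomially bounded in $1/\delta$. Using a number of samples polynomial in $(m,H,\kappa,M_0,1/\varepsilon)$, one can find a policy $\hat\pi$ such that, with probability at least $9/10$,*
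$$J_{\hat\pi}\le\inf_{\pi\in\Pi_m}J_\pi+\varepsilon.$$
*The policy is stationary until $w$ first exceeds a threshold, and follows $\pi_{\rm s}$ afterward. In the two cases of Theorem 6.1, the running time is also polynomial.*

*Proof.* See Appendix C. ∎

With $m$ actions and uniform $\pi_{\rm p}$, the first restriction in $\Pi_m$ is vacuous. The second holds for all policies, with a suitable $M_0$, if $\langle w^2,\rho\rangle<\infty$ and $\gamma Pw^2\le\vartheta w^2+\text{const}$ for some $\vartheta<1$. The output is then $\varepsilon$-optimal.

**Example 1 (continued).** Take finitely many actions, a cost bounded by $w(s)=1+\|s\|^2$, and an initial distribution with finite fourth moment. Append $w(s)$ to the description $x$, and divide the kernel by $w(s)w(s')$. Gaussian measures have all moments, so $Pw^2$ is bounded. Theorem 7.1 then gives an $\varepsilon$-optimal policy in polynomial time, with no condition on the spectrum of the features or of $\Theta$ beyond the norm bounds.

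## 8. Conclusion

If the transition operator maps bounded functions into a learnable class, it cannot send mass to many separate regions, because their indicators would shatter the class. For finitely many actions, this removes the need for separate assumptions on exploration. It yields a characterization of learnability, the minimax exponent of the accuracy, and a polynomial-time policy gradient method for every bounded kernel.

We have not optimized the dependence on $H$ and $\kappa$, and the exponents in Theorem 6.1 are large. It remains open whether a polynomial-time algorithm attains the rate $\varepsilon^{-4}$.

## Appendix A. Proof of Lemma 5.2

*Noise.* Let $s_1',\dots,s_k'$ be independent states, with $b_y\le k\le T$. A $y/40$-net for $\mathcal G$ on the $mk$ pairs $(s_i',a)$ gives one for $\{u_f\}$ on these states. By (F2), each one-sided uniform deviation has mean at most $y/20+2\sqrt{2E/k}$. By the bounded differences inequality, it exceeds its mean by $\sqrt{2E/k}$ with probability at most $e^{-4E}$. Since $3\sqrt{2E/k}\le y/20$,
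$$\mathbb P\Big\{\sup_f\Big|\frac1k\sum_i\big(u_f(s_i')-\mathbb Eu_f(s_i')\big)\Big|>\frac y{10}\Big\}\le2e^{-4E}.\tag{A.1}$$

Condition on the $z_i$, and apply (A.1) to each of the at most $e^{2E}$ test sets. Outside an event of probability $2e^{-2E}$, the function $f^*$ passes. On the same event, for every $f$ that passes, the average of $\Delta_f$ over each test set is at most $y/5$ in absolute value.

*Errors on the sample.* Let $f$ pass. Approximate $g_f$ and $Pu_f$ by elements $g$ and $g'$ of the net. On $I=\{i:g(z_i)-g'(z_i)>y/2\}$ we have $\Delta_f>0.45y$. So $I$ is not a test set, which means that $|I|<b_y$. Also, $I$ contains every $i$ with $\Delta_f(z_i)>0.55y$. Exchanging $g$ and $g'$, we conclude that fewer than $2b_y$ sample points have $|\Delta_f|>0.55y$.

*Errors in the population.* We use the double-sample argument for margin bounds [28]. Let $\mathcal B$ be the event that some $g,g'\in\mathcal G$ have $|g-g'|>0.55y$ at fewer than $2b_y$ sample points, although $n\,\xi(|g-g'|>y)>16b_y$.

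On $\mathcal B$, Chebyshev's inequality shows that, with probability at least $1/2$, an independent second sample of size $n$ has at least $8b_y$ points with $|g-g'|>y$.

Pair the $i$-th points of the two samples, condition on the unordered pairs, and take a net on all $2n$ points. In the situation just described, one of the at most $e^{2E}$ index sets $A=\{|\hat g-\hat g'|>3y/4\}$, with $\hat g,\hat g'$ in the net, has fewer than $2b_y$ points in the first sample and at least $8b_y$ in the second.

For a fixed $A$, the difference between the two counts is a sum of at most $|A|$ independent signs. It must be at least $3|A|/5$, with $|A|\ge8b_y$. By Hoeffding's inequality, this has probability at most $e^{-9|A|/50}\le e^{-b_y}$. Thus $\mathbb P(\mathcal B)\le2e^{2E-b_y}\le2e^{-2E}$.

Outside the two exceptional events, the lemma follows by taking $g=g_f$ and $g'=Pu_f$. ∎

## Appendix B. Proof of Lemma 6.4

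Take $f$, $B$ and $\tilde\xi$ from Lemma 6.3. They are determined before the round begins. We start with two observations used in both cases.

First, by (F2), $\mathbb E\sup_{g\in\mathfrak F}\big|\|g\|_n^2-\langle g^2,\bar D\rangle\big|\le8\alpha M$. So with probability at least $7/8$,
$$\big|\|g\|_n^2-\langle g^2,\bar D\rangle\big|\le\tau^2/4\quad\text{for all }g\in\mathfrak F.\tag{B.1}$$
On this event, $\|f\|_n^2\le\tau^2/2$.

Second, let $h\le1$ be a function that does not depend on the candidates and has $\langle h,\tilde\xi\rangle\ge16\tau$. Then $\tilde\xi(h\ge8\tau)\ge8\tau$. Since $\tilde\xi\le K\bar\nu$, each candidate lies in this set with probability at least $8\tau/(KM)$. As $n\ge1/\alpha$, with probability at least $7/8$,
$$\text{some candidate }z\text{ has }h(z)\ge8\tau.\tag{B.2}$$

**Case (a).** For every $z$,
$$\|r_z\|_{\mathcal H}^2+2\|r_z\|_n^2/\tau^2=\langle\phi(z),W\phi(z)\rangle_{\mathcal H}\le1.$$
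Hence $r_z\in\mathfrak F$, and (B.1) gives $\langle r_z^2,\bar D\rangle\le\tau^2$.

Let $\psi=\int\phi\,d\tilde\xi$. On (B.1) we have $\langle f,W^{-1}f\rangle_{\mathcal H}\le2$, so the Cauchy–Schwarz inequality gives
$$\theta^2\le\langle f,\psi\rangle_{\mathcal H}^2\le2\langle\psi,W\psi\rangle_{\mathcal H}.$$
Put $h(z)=\langle r_z,\tilde\xi\rangle$. Then $\langle h,\tilde\xi\rangle=\langle\psi,W\psi\rangle_{\mathcal H}\ge16\tau$, so (B.2) applies.

All the functions $V_t$, for all candidates, belong to
$$\mathcal U=\Big\{\max_a\,[(1-\gamma)|r|+\gamma g_{f'}](\cdot,a):\ r,f'\in\mathfrak F\Big\}.$$
By (F2), $R_n(\mathcal U)\le m\kappa\alpha$. By Lemma 6.2, (F2) and Markov's inequality, each of the following has probability at least $7/8$:

- every fitting error $e_t=g_t-PV_{t+1}$ satisfies $\langle e_t^2,\bar\nu\rangle\le\eta$;
- for every $u\in\mathcal U$, the average over the initial states is within $\tau$ of $\langle u,\rho\rangle$.

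These two events, (B.1) and (B.2) hold together with probability at least $1/2$. Assume that they hold. For each candidate, $e=\max_t|e_t|$ then satisfies $\langle e^2,\bar\nu\rangle\le\tau^2/(H^2K)$.

Consider the candidate $z$ from (B.2). Since $V_t\ge0$, along the trajectory of $\pi^*$ we have
$$\mathbb E[V_t(s_t);\,t\le t_B]\ge\mathbb E\big[((1-\gamma)|r_z|+\gamma e_t)(s_t,a_t);\,t<t_B\big]+\gamma\,\mathbb E[V_{t+1}(s_{t+1});\,t+1\le t_B].$$
Multiply by $\gamma^t$ and sum over $t<T$. Lemma 2.1, applied with $K\nu$, gives
$$\langle V_0,\rho\rangle\ge\langle|r_z|,\tilde\xi\rangle-\gamma^T-H\langle e,\tilde\xi\rangle\ge8\tau-\tau-\tau.$$
The selected candidate $\hat z$ therefore has $\langle V_0,\rho\rangle\ge4\tau$.

Let $\xi$ be the occupancy measure of the greedy policy for $\hat z$. Along that policy, with no stopping, the recursion above is an equality. Lemma 2.1, applied with $D\le\nu$, gives
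$$4\tau\le\langle|r_{\hat z}|,\xi\rangle+H\langle e,\xi\rangle\le(1+H)\operatorname{ex}(\mu_j\mid D)+2\tau.$$
Hence $\operatorname{ex}(\mu_j\mid D)\ge\tau/H$.

**Case (b).** Let $\mathbb E_z$ be the expectation that $\hat{\mathbb E}_z$ estimates, and put $h(z)=\mathbb E_zf$. The state marginal of $\tilde\xi$ is at most $\rho+\tilde\xi P$, and $f\ge0$. Therefore
$$\theta\le\langle f,\tilde\xi\rangle\le\langle f,\bar\rho\rangle+m\langle h,\tilde\xi\rangle\le1/K+m\langle h,\tilde\xi\rangle.$$
So $\langle h,\tilde\xi\rangle\ge\theta/(2m)\ge16\tau$, and (B.2) applies.

By (F2) and the choice of $n'$, the supremum of $|\hat{\mathbb E}_zg-\mathbb E_zg|$ over candidates $z$ and $g\in\mathfrak F$ has mean at most $4\alpha$. It is at most $\tau$ with probability at least $7/8$. Assume this, together with (B.1) and (B.2).

At $f$ and the candidate from (B.2), the objective is at least $8\tau-\tau-\tau/2$. The selected pair $(\hat z,\hat g)$ thus has objective at least $5.5\tau$. With $y^2=\langle\hat g^2,\bar D\rangle$, Lemma 2.1 gives
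$$4\tau+y^2/\tau\le\mathbb E_{\hat z}\hat g\le\operatorname{ex}(\mu_j\mid D)+y.$$
Since $y-y^2/\tau\le\tau/4$, we obtain $\operatorname{ex}(\mu_j\mid D)\ge3\tau\ge\tau/H$. ∎

## Appendix C. Proof of Theorem 7.1

We may assume that $\Pi_m$ is nonempty, so that $\langle w^2,\rho\rangle\le M_0^2$. Put
$$w_1=\frac{4M_0^3}\varepsilon,\qquad w_2=\frac{8HM_0^4w_1^2}\varepsilon,\qquad\zeta=\frac\varepsilon{4H^2w_2},\qquad m'=\Big\lceil m\log\frac1\zeta\Big\rceil.$$

*An auxiliary MDP.* A state consists of $s$ together with $m'$ independent proposals $a_1,\dots,a_{m'}\sim\pi_{\rm p}(\cdot\mid s)$. There is also an absorbing state $\partial$ of zero cost.

- If $w(s)\le w_1$, action $i$ plays $a_i$, and new proposals are drawn at the next state.
- If $w(s)>w_1$, every action costs $\min(M_0w(s),w_2)$ and leads to $\partial$.

This MDP can be simulated from the original one, and its costs lie in $[0,w_2]$. We denote the cost of a policy in it by $J'$.

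Describe a pair with $w(s)\le w_1$ by $(x(s,a_i),w(s)/w_1)$, and every other pair by a new point $*$. Let $\mathfrak F'$ consist of the functions $(x,t)\mapsto tf(x)$, $f\in\mathfrak F$, with an arbitrary value in $[-1,1]$ at $*$. Its fat-shattering dimension is at most $\mathrm{fat}(\delta)+1$, and it inherits absolute convexity and an oracle from $\mathfrak F$.

Averaging $v$ over the proposals shows that Assumption 1 holds for $\mathfrak F'$ with constant $\kappa w_1$. In the kernel case, use instead the direct sum of $tt'\mathfrak K(x,x')$ and the unit kernel at $*$, with constant $2\kappa w_1$.

After scaling the costs by $1/w_2$, Theorem 5.1 or Theorem 6.1 gives a policy $\pi'$ that is $\varepsilon/4$-optimal for $J'$ with probability at least $9/10$. Let $t_1$ be the first time that $w(s_t)>w_1$. The policy $\hat\pi$ draws proposals and follows $\pi'$ before $t_1$, and follows $\pi_{\rm s}$ from $t_1$ on.

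*Cost of the output.* By Assumption 2,
$$\mathbb E[\gamma^{t_1}w(s_{t_1})^2]\le M_0^2+HM_0^2w_1^2\le2HM_0^2w_1^2.$$
Since $(y-w_2)_+\le y^2/w_2$,
$$J_{\hat\pi}\le J'_{\pi'}+\mathbb E\big[\gamma^{t_1}(M_0w(s_{t_1})-w_2)_+\big]\le J'_{\pi'}+\varepsilon/4.$$

*Cost of a competitor.* Let $\pi\in\Pi_m$. In the auxiliary MDP, accept each proposal with probability $m^{-1}\,d\pi/d\pi_{\rm p}$ and play the first accepted one. This action has law $\pi(\cdot\mid s)$. All proposals are rejected with probability at most $\zeta$, in which case we play any of them.

Couple this policy with $\pi$ until the first such failure. Its auxiliary cost is at most
$$J_\pi+M_0\,\mathbb E_\pi[\gamma^{t_1}w(s_{t_1})]+w_2\sum_t\gamma^t(t+1)\zeta\ \le\ J_\pi+\frac{M_0^3}{w_1}+w_2H^2\zeta\ =\ J_\pi+\frac\varepsilon2.$$
Combining the three estimates gives $J_{\hat\pi}\le J_\pi+\varepsilon$. ∎

## References

[1] A. Gupta and A. Mahajan, "Operator-theoretic foundations and policy gradient methods for general MDPs with unbounded costs," arXiv:2603.17875, 2026.

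[2] M. Kearns, Y. Mansour, and A. Ng, "A sparse sampling algorithm for near-optimal planning in large Markov decision processes," *Machine Learning*, 2002.

[3] C. Beck, A. Jentzen, K. Kleinberg, and T. Kruse, "Nonlinear Monte Carlo methods with polynomial runtime for Bellman equations of discrete time high-dimensional stochastic optimal control problems," arXiv:2303.03390, 2023.

[4] M. Meunier, C. Reisinger, and Y. Zhang, "Efficient learning for entropy-regularized Markov decision processes via multilevel Monte Carlo," arXiv:2503.21224, 2025.

[5] C. Jin, Z. Yang, Z. Wang, and M. Jordan, "Provably efficient reinforcement learning with linear function approximation," *COLT*, 2020.

[6] Z. Mhammedi, A. Block, D. Foster, and A. Rakhlin, "Efficient model-free exploration in low-rank MDPs," *NeurIPS*, 2023.

[7] Z. Yang, C. Jin, Z. Wang, M. Wang, and M. Jordan, "Provably efficient reinforcement learning with kernel and neural function approximations," *NeurIPS*, 2020.

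[8] A. Agarwal, M. Henaff, S. Kakade, and W. Sun, "PC-PG: Policy cover directed exploration for provable policy gradient learning," *NeurIPS*, 2020.

[9] S. Vakili, "Open problem: Order optimal regret bounds for kernel-based reinforcement learning," *COLT*, 2024.

[10] D. Russo and B. Van Roy, "Eluder dimension and the sample complexity of optimistic exploration," *NeurIPS*, 2013.

[11] R. Wang, R. Salakhutdinov, and L. Yang, "Reinforcement learning with general value function approximation: Provably efficient approach via bounded eluder dimension," *NeurIPS*, 2020.

[12] S. Kakade and J. Langford, "Approximately optimal approximate reinforcement learning," *ICML*, 2002.

[13] A. Agarwal, S. Kakade, J. Lee, and G. Mahajan, "On the theory of policy gradient methods: Optimality, approximation, and distribution shift," *JMLR*, 2021.

[14] J. Long, J. Han, and W. E, "An $L^2$ analysis of reinforcement learning in high dimensions with kernel and neural network approximation," *CSIAM Trans. Appl. Math.*, 2022.

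[15] T. Xie, D. Foster, Y. Bai, N. Jiang, and S. Kakade, "The role of coverage in online reinforcement learning," *ICLR*, 2023.

[16] Z. Mhammedi, D. Foster, and A. Rakhlin, "The power of resets in online reinforcement learning," *NeurIPS*, 2024.

[17] D. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," *ICML*, 2020.

[18] N. Golowich, A. Moitra, and D. Rohatgi, "Exploring and learning in sparse linear MDPs without computationally intractable oracles," *STOC*, 2024.

[19] N. Alon, S. Ben-David, N. Cesa-Bianchi, and D. Haussler, "Scale-sensitive dimensions, uniform convergence, and learnability," *J. ACM*, 1997.

[20] S. Shalev-Shwartz and S. Ben-David, *Understanding Machine Learning*, Cambridge University Press, 2014.

[21] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," *ICML*, 2013.

[22] S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, and W. Sun, "Information theoretic regret bounds for online nonlinear control," *NeurIPS*, 2020.

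[23] H. Rosenthal, "On relatively disjoint families of measures, with some applications to Banach space theory," *Studia Math.*, 1970.

[24] R. Bartle, N. Dunford, and J. Schwartz, "Weak compactness and vector measures," *Canad. J. Math.*, 1955.

[25] C. Jin, Q. Liu, and S. Miryoosefi, "Bellman eluder dimension: New rich classes of RL problems, and sample-efficient algorithms," *NeurIPS*, 2021.

[26] M. Kearns and S. Singh, "Near-optimal reinforcement learning in polynomial time," *Machine Learning*, 2002.

[27] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," *ICML*, 2003.

[28] P. Bartlett, "The sample complexity of pattern classification with neural networks: The size of the weights is more important than the size of the network," *IEEE Trans. Inform. Theory*, 1998.
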